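\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\La}{\Lambda}
\newcommand{\Piv}{\mathrm{Piv}}

\begin{document}
\title{\textsc{Homogenization of Degenerate Diffusions at the Threshold of Planar Continuum Percolation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

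\begin{quote}\small
Abstract: We consider symmetric diffusions on the planar Poisson Boolean model. The diffusion matrix $a$ is a bounded, finite-range function of the point configuration, and it may degenerate at the boundary of the cluster at most like a power $\beta<2$ of the distance. This covers reflecting Brownian motion and the Lipschitz example of Bazaes, Mielke and Mukherjee. We prove that, as the intensity $\zeta$ decreases to its critical value, the effective matrix satisfies $\bar a(\zeta)/\sigma(\zeta)\to c_aI$. Here $\sigma$ is the conductivity of the Gilbert graph and $c_a\in(0,\infty)$. Near the threshold the effective matrix therefore remembers $a$ through a single number.

On the way we prove that, below the correlation length, effective resistances in the Gilbert graph are tight after a deterministic normalization, with moments of all orders. We use neither conformal invariance nor the existence of critical exponents. The percolation input consists of box-crossing, four-arm and critical-window estimates from the literature.
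\end{quote}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $\omega$ be a Poisson process of intensity $\zeta$ in the plane, and let $\cC$ be the union of the open discs of radius $\frac12$ centred at its points. Above a critical intensity $\zeta_c$, the set $\cC$ has an unbounded component. Bazaes, Mielke and Mukherjee \cite{BMMa} construct diffusions on this component whose matrix $a$ vanishes on its boundary, and in \cite{BMMb} they study the homogenization of the associated control problems. Both articles stress that the large-scale theory carries information about the geometry of the cluster and about the degeneracy of $a$. We ask how these two kinds of information combine when the geometry becomes critical. We answer the question for the most basic effective coefficient, the matrix $\bar a(\zeta)$ of the uncontrolled diffusion.

As $\zeta\downarrow\zeta_c$, the cluster is fractal on a growing range of scales. On each of them the whole current may pass through one neck between two discs, and in a narrow neck $a$ is small. Classical homogenization is not uniform in this limit. Physical theory predicts nevertheless that the rate at which $\bar a$ vanishes does not depend on microscopic details, provided that the neck resistances have sufficiently light tails \cite{KS,HFS,SJ}, and that anisotropy disappears \cite{Sh}. We prove an asymptotic factorization: $\bar a(\zeta)$ is the product of a function of the intensity and a constant that depends on $a$.

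\subsection{Outline of the results}

The Gilbert graph joins two points of $\omega$ when their discs overlap. Give each edge unit resistance.

\begin{theorem}[Tightness of resistances]
In the critical planar Gilbert graph there are numbers $R(n)$ with the following properties. The largest resistance between two points connected inside a box of size $n$, divided by $R(n)$, has bounded moments of all orders. The resistance across an annulus of size $n$, given that it is finite, is of order $R(n)$. The same holds off criticality for $n$ below the correlation length. See Theorem \ref{thm1}.
\end{theorem}

\begin{theorem}[Homogenization at the threshold]
In the planar Boolean model, let $a$ be stationary, bounded and of finite range, and bounded below by a multiple of $\min\{1,\mathrm{dist}(\cdot,\partial\cC)\}^\beta$ for some $\beta<2$. Then $\bar a(\zeta)/\sigma(\zeta)$ converges to a positive multiple of the identity as $\zeta\downarrow\zeta_c$, where $\sigma$ is the conductivity of the Gilbert graph. See Theorem \ref{thm2}.
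\end{theorem}

\subsection{Continuum percolation and assumptions}

\subsubsection{Notation}
Write $B(x)$ for the open disc of radius $\frac12$ about $x$, and put $\La_n(z)=z+[-n,n]^2$ and $\La_n=\La_n(0)$. The Gilbert graph $G=G(\omega)$ has the edges $e=\{x,y\}$ with positive \emph{overlap} $h_e=1-|x-y|$. Its subgraph $G_h$ keeps the edges with $h_e>h$, and $G\cap U$ is the subgraph induced on $\omega\cap U$. An edge is located at its midpoint. Diameters and neighbourhoods of sets of vertices refer to the supremum norm. A vertex is \emph{$r$-large} if its cluster has diameter at least $r$.

Two edges that cross have a pair of adjacent endpoints. A square of side $\frac12$ spans a complete graph, so a shortest path visits it at most twice. Constants $c,C$ change from line to line and never depend on the scales or on $\zeta$, which stays near $\zeta_c$.

\subsubsection{Known facts}
Let $\pi(r,n)$ be the probability, at $\zeta_c$, of four arms across $\La_n\setminus\La_r$ that are alternately occupied and vacant. Set $\pi(r,n)=1$ for $n\le r$.

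\begin{itemize}
\item[\textbf{(K1)}] For $1\le r\le\rho\le n$ one has $\pi(r,n)\asymp\pi(r,\rho)\pi(\rho,n)$ \cite[Theorem 1.3]{BPY} and $\pi(r,n)\ge c(r/n)^{2-c}$ \cite[(2.16)]{MS}.
\end{itemize}
We can therefore fix a continuous, strictly decreasing $w(n)\asymp1/(n^2\pi(1,n))$, and
\[
c(N/n)^c\le w(n)/w(N)\le C(N/n)^2\qquad(n\le N).
\]
Let $L$ be the inverse function of $w$. The \emph{correlation length} is $L_\zeta=L(|\zeta-\zeta_c|)$, with $L_{\zeta_c}=\infty$.
\begin{itemize}
\item[\textbf{(K2)}] If the implicit constant in $w$ is chosen small, then for $n\le L_\zeta$ rectangles with sides comparable to $n$ have occupied and vacant crossings with probabilities bounded below; see \cite{ATT} and \cite[Proposition 2.2, Theorem 2.4]{MS}. In particular, there is $\alpha\in(0,1)$ such that $\La_r$ is joined to $\La_n^c$ with probability at most $C(r/n)^\alpha$.
\item[\textbf{(K3)}] For every $\eta>0$ there is $A$ with the following property. A $2n\times n$ rectangle has an occupied crossing in the long direction with probability at least $1-\eta$ at intensity $\zeta_c+Aw(n)$, and in the short direction with probability at most $\eta$ at intensity $\zeta_c-Aw(n)$ \cite[Theorem 2.4]{MS}.
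\end{itemize}
The statements taken from \cite{MS} are the continuum version of Kesten's theory \cite{K}. That article presents the adaptation of Kesten's proof in outline, and we use the statements as given there. We also use the FKG, BK \cite{vdB} and Mecke relations for Poisson processes, and the domination theorem of \cite{LSS}.

\subsubsection{Assumption on the diffusion matrix}
\begin{itemize}
\item[\textbf{(A)}] The symmetric matrix $a(x,\omega)=a(0,\omega-x)$ is a measurable function of the points of $\omega$ within a fixed distance $\ell\ge1$ of $x$. For some $\beta\in[0,2)$,
\[
c\min\{1,\mathrm{dist}(x,\partial\cC)\}^\beta I\le a(x,\omega)\le CI\qquad(x\in\cC).
\]
\end{itemize}
The same function $a$ is used for all intensities. Reflecting Brownian motion corresponds to $a=I$. The regularized distance example of \cite[Section 3.3]{BMMa}, defined by the same formula on every component, satisfies (A) with $\beta=1$.

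\section{Main results}

\subsection{Resistances below the correlation length}

A \emph{graph state} is a function $u:\omega\to\R$. Its energy $\cE(u;U)$ is the sum of $|u(x)-u(y)|^2$ over the edges $\{x,y\}$ located in $U$. Let $\cR_U(x,y)$ be the effective resistance in the network of these edges. Put
\[
D(z,n)=\max\{\cR_{\La_{2n}(z)}(x,y):x,y\text{ are joined in }G\cap\La_n(z)\},
\]
and let $\cR(z,n)\in(0,\infty]$ be the resistance in $G$ between $\La_n(z)$ and $\La_{2n}(z)^c$. We omit $z$ when $z=0$.

\begin{theorem}\label{thm1}
After decreasing $\alpha$ if necessary, there are $n_0$ and functions $R=R_\zeta\ge1$ such that the following hold for $n_0\le n\le L_\zeta$.
\begin{enumerate}
\item[(i)] $\E[D(n)^p]\le C_pR(n)^p$ for every $p\ge1$.
\item[(ii)] $\P(\cR(N)<cR(n))\le Ce^{-cN/n}$ for every $N\ge n$.
\item[(iii)] $c(N/n)^\alpha\le R(N)/R(n)\le C(N/n)^2$ for $n\le N\le L_\zeta$, and $R(n)\ge c/(w(n)\log n)$.
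\end{enumerate}
In particular, at $\zeta_c$ the laws of $\log(\cR(n)/R(n))$, conditioned on $\cR(n)<\infty$, are tight.
\end{theorem}

\subsection{The effective matrix at the threshold}

A \emph{continuum state} is a function $u$ on $\cC$ that is $H^1$ on bounded parts of $\cC$. Its energy is $\cE(u;U)=\int_{\cC\cap U}\langle a\nabla u,\nabla u\rangle$. By the subadditive ergodic theorem,
\begin{equation}\label{eff}
\lim_{n\to\infty}|\La_n|^{-1}\inf\{\cE(u;\La_n):u(x)=\langle p,x\rangle\text{ outside }\La_{n-1}\}
\end{equation}
exists almost surely and is a deterministic quadratic form in $p\in\R^2$. We denote it by $\langle p,\bar a(\zeta)p\rangle$ for continuum states and by $\sigma(\zeta)|p|^2$ for graph states. Finite clusters do not contribute. Divided by the density of the infinite cluster, $\bar a$ is the usual effective covariance \cite{DFGW} of the diffusion generated by $\frac12\mathrm{div}(a\nabla)$.

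\begin{theorem}\label{thm2}
Assume \textup{(A)}. There is $c_a\in(0,\infty)$ such that
\[
\lim_{\zeta\downarrow\zeta_c}\frac{\bar a(\zeta)}{\sigma(\zeta)}=c_aI .
\]
\end{theorem}

\begin{cor}
If $a$ and $a'$ both satisfy \textup{(A)}, then $\bar a(\zeta)\,\bar a'(\zeta)^{-1}\to(c_a/c_{a'})I$. In particular, the effective diffusivities of the example in \cite{BMMa} and of reflecting Brownian motion are asymptotically proportional.
\end{cor}

\begin{remark}
No symmetry of $a$ under rotations is assumed. Some restriction on $\beta$ is expected to be necessary \cite{HFS,SJ}, but we do not claim that $2$ is optimal. We do not identify $c_a$ or the order of $\sigma$, and we do not treat $d\ge3$ or the nonlinear effective Hamiltonians of \cite{BMMb}.
\end{remark}

\subsection{Related literature and ideas of proof}

At a fixed supercritical intensity, invariance principles on continuum clusters are known under various assumptions; see \cite{DFGW,T}. Near-critical diffusivity on high-dimensional lattices is studied in \cite{GHL}. The work closest to Theorem \ref{thm1} is that of \DJ ankovi\'c, Markering, Miller and Yuan \cite{DMMY}. They obtain the scaling limit of the random walk on critical clusters of the triangular lattice. Their proof includes superpolynomial concentration of resistances by means of pinch points, and it builds on the conformally invariant limit of the clusters and on \cite{MY}. To my knowledge no such limit is known for the Boolean model, and an asymptotic equivalence like Theorem \ref{thm2} has not been proved for it. Homogenization on deterministic fractals goes back to work such as \cite{KK}.

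Both theorems rest on one principle. A \emph{plug} is a piece of the cluster attached to the rest through only two vertices, so that it acts as a resistor in series. We show that if plugs of some type can be produced with positive probability, then every long path traverses many plugs of that type. The proof is an Aizenman--Grimmett argument \cite{AG} at a mesoscopic scale. The local surgery switches boundedly many points that are almost pivotal; these are counted by the stability argument of Garban, Pete and Schramm \cite{GPS}.

Applied to plugs of large resistance, the principle turns an upper quantile of the resistance into a lower bound. This gives Theorem \ref{thm1}. For Theorem \ref{thm2} we compare the two energies in the sense of $\Gamma$-convergence, gluing by De Giorgi's cut-off method \cite{DM}, and define an optimal constant in each direction. If the constants were not reciprocal, one type of plug would be cheaper than the optimal constant allows, and the principle would improve that constant. The idea of improving optimal bi-Lipschitz constants is due to Gwynne and Miller \cite{GM}. The last step removes sparse defects by a multiscale decomposition into islands, as in \cite{Ga}.

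\section{Proof of Theorem \ref{thm1}}

\subsection{Important points}

Couple the processes $\omega_\zeta$ increasingly. For small $\delta>0$ put $\omega^\pm=\omega_{\zeta_c\pm\delta}$. An edge of $G(\omega^+)$ is \emph{marked} if it has overlap at most $\delta$ or an endpoint outside $\omega^-$. A \emph{hybrid} is a graph obtained from $G(\omega^+)$ by deleting some marked edges. Up to isolated vertices, $G_h(\omega_\zeta)$ is a hybrid when $h,|\zeta-\zeta_c|\le\delta$.

For $r\ge5$, let $W(z;r,n)$ be the event that some hybrid, restricted to $\La_n(z)\setminus\La_r(z)$, has two distinct \emph{crossing} components, meaning components that come within distance $1$ of both boundaries. For $n\le2r$ it is the sure event. It depends only on $\omega^\pm$ in the annulus. A point or edge located at $z$ is \emph{$s$-important} (at level $\delta$) if $W(z;5,s)$ occurs.

\begin{lemma}\label{stab}
$\P(W(0;r,n))\le C\pi(r,n\wedge L(\delta))$.
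\end{lemma}
\begin{proof}
Let $\mathsf M(n)$ be the supremum of $\P(W(0;r,n'))/\pi(r,n')$ over $r\le n'\le n$. We may assume $n'\ge1000r$. Take a hybrid that realizes the event. One at a time, give the marked edges in $\La_{n'/10}\setminus\La_{10r}$ their state in $G(\omega_{\zeta_c})$. If two crossing components remain at the end, then the critical model has four alternating arms across $\La_{n'/20}\setminus\La_{20r}$.

Otherwise some marked edge $e$ changes the number of crossing components. Once $e$ is deleted, its endpoints lie in distinct components that both reach the boundary of the annulus. Let $z\in\Z^2$ be nearest to $e$, and put $\rho=|z|_\infty$. Then $W(0;r,\rho/4)$, $W(z;5,\rho/2)$ and $W(0;2\rho,n')$ occur. These events are independent of each other and of the event, of probability at most $C\delta$, that a marked edge lies next to $z$. By (K1),
\[
\mathsf M(n)\le C+C\delta\,\mathsf M(n)^3\sum_{|z|_\infty\le n}\pi(1,|z|_\infty)\le C+C\,\mathsf M(n)^3\delta/w(n).
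\]
Also $\mathsf M(2n)\le C\mathsf M(n)$ by monotonicity and (K1). Induction over dyadic $n$ bounds $\mathsf M(n)$ as long as $\delta\le cw(n)$. Larger $n$ are covered by monotonicity.
\end{proof}

\begin{lemma}\label{shadow}
Let $H$ be a hybrid, $\gamma$ a path in $G(\omega^+)$ from $x$ to $y$, and $U$ the $2s$-neighbourhood of $\gamma$, where $s\ge1$. Let $\Xi$ be a minimal set of edges of $\gamma$ such that $x$ and $y$ are joined in $(H\cap U)\cup\Xi$. Then every $e\in\Xi$ is important at scale $\min\{s,|e-x|_\infty,|e-y|_\infty\}$. If $x$ and $y$ each lie on a path of $H$ of diameter at least $4s$, then every $e\in\Xi$ is $s$-important.
\end{lemma}
\begin{proof}
By minimality, the endpoints of $e$ lie in the two distinct components of $(H\cap U)\cup(\Xi\setminus\{e\})$ that contain $x$ and $y$. This graph is a hybrid on $\La_s(e)$, and both components extend to the stated distance.
\end{proof}

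The next lemma converts a bound on one quantile into a bound on moments.

\begin{lemma}\label{moment}
Let $Y(z,n)\ge0$ be translation covariant and determined by the configuration in $\La_{3n}(z)$. Let $b\ge2$ be an integer, let $n'=n/b$, and let $z$ range over $n'\Z^2\cap\La_n$. Suppose that $Y(0,n)\le\sum_zY(z,n')$ always, and that $Y(0,n)\le Q+k\max_zY(z,n')$ with probability at least $1-b^{-4p}$. Then
\[
\|Y(0,n)\|_p\le Q+C(k+1)b^{2/p}\|Y(0,n')\|_p .
\]
\end{lemma}
\begin{proof}
Write $Y_z=Y(z,n')$, $Y'=\max Y_z$ and $Y''=\max\{(Y_zY_y)^{1/2}:|z-y|_\infty>6n'\}$. Separating the sites near a maximizer gives $\sum Y_z\le CY'+Cb^2Y''$. We have $\|Y'\|_p\le Cb^{2/p}\|Y_0\|_p$, and independence gives $\|Y''\|_{2p}\le Cb^{2/p}\|Y_0\|_p$. By H\"older's inequality, the $L^p$ norm of $b^2Y''$ on the exceptional event is at most $\|Y''\|_{2p}$.
\end{proof}

Let $k(z,n)$ be the maximal number of vertex-disjoint paths of diameter at least $n/4$ in $G\cap\La_n(z)$. By (K2) and the BK inequality,
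\begin{equation}\label{bk}
\P(k(z,n)\ge j)\le e^{-cj}\qquad(n\le L_\zeta).
\end{equation}

\subsection{Switches, links and plugs}

Fix $\varepsilon_0\le10^{-4}$. For $n\le L_\zeta$ put $s=\varepsilon_0n$ and $\delta=Aw(n)$, where $A\ge2$, and write $\omega=\omega_\zeta$. The points of $\omega^+\setminus\omega^-$ are \emph{switches}. Given $\omega^\pm$, they belong to $\omega$ independently, each with probability in $[\frac14,\frac34]$. A switch is \emph{vital} if it is $s$-important.

The components of $G(\omega^-)$ are \emph{atoms}. The components of the graph obtained from $G(\omega)$ by removing all vital switches are \emph{cells}. Let $\Gamma$ be $G(\omega^+)$ with every atom contracted to a vertex. We use repeatedly that
\begin{equation}\label{star}
\text{a switch $v$ on a simple path of $\Gamma$ is vital if both parts of the path leave $\La_s(v)$.}
\end{equation}
To see this, consider the hybrid formed by the edges inside atoms and one edge for each step of the path.

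Let $\cG$ be the following event, which is determined by $\omega^\pm\cap\La_{9n}$.
\begin{itemize}
\item[(G1)] Every atom meeting $\La_{8n}$ has diameter at most $s$.
\item[(G2)] Every $2s\times s$ or $s\times2s$ rectangle in $\La_{8n}$ with corners in $s\Z^2$ is crossed lengthwise by the discs of $\omega^+$.
\item[(G3)] There are at most $M$ vital switches in $\La_{8n}$.
\item[(G4)] For each of these switches $v$, there is no other switch in $\La_{2r_0}(v)$, and $G(\omega^-)$ has at most two crossing components in $\La_{r_0}(v)\setminus\La_5(v)$.
\end{itemize}

A \emph{link} is a triple $(f_1,\cM,f_2)$ of the following kind. The points $f_1,f_2\in\La_n$ are vital switches. Some simple path of $\Gamma$ inside $\La_{2n}$ passes consecutively through $f_1$, an atom $\cK$ and $f_2$, and both parts of this path without $\cK$ have diameter at least $1000s$. Finally, $\cM$ is the cell containing $\cK$, and it has diameter at most $10s$.

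\begin{lemma}\label{links}
Given $\varepsilon_0$ and $\eta>0$, one can choose $A,M,r_0$ so that $\P(\cG^c)\le\eta$ for large $n$. On $\cG$ the following hold.
\begin{enumerate}
\item[(a)] Every cell meeting $\La_{6n}$ has diameter at most $10s$.
\item[(b)] If $x,y$ are joined in $G\cap\La_n$, then there are $x',y'$, joined to $x,y$ in $G$ within distance $1002s$ of $x,y$ respectively, such that either $x'=y'$ or $x'$ and $y'$ are the ends of a chain of at most $M$ links with terminals in $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (G1) and (G2), choose $A$ by (K3). By Lemma \ref{stab}, the mean number of vital switches in $\La_{8n}$ is at most $C\delta n^2\pi(1,s\wedge L(\delta))\le C'$, where $C'$ depends on $A$ and $\varepsilon_0$. This gives (G3).

In the same way, the mean number of vital switches violating (G4) is at most $C'(\delta r_0^2+\pi')/\pi(1,r_0)$. Here $\pi'$ is the critical probability of three crossing components in $\La_{r_0}\setminus\La_5$. Reveal the components one at a time until two crossing ones have been found. A third must lie in the unexplored region, so $\pi'\le C\pi(1,r_0)r_0^{-\alpha}$. Now take $r_0$ large and then $n$ large.

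For (a), a larger cell would contain a simple path of $\Gamma$ with a switch at distance more than $2s$ from both ends, contradicting \eqref{star}.

For (b), project the path to $\Gamma$ and erase loops. Let $f$ be its first switch outside $\La_{1000s}(x)$ and $f'$ its last switch outside $\La_{1000s}(y)$. If $f$ strictly precedes $f'$, take $x'=f$ and $y'=f'$. All switches from $f$ to $f'$ are then vital by \eqref{star}, and consecutive ones form links by (G4) and (a). In the remaining cases the initial and final pieces overlap, and we take $x'=y'$ in the overlap.
\end{proof}

A \emph{plug} is a triple $(f_1,\cM,f_2)$ in which $\cM$ is a cell of diameter at most $10s$, the only neighbours of $\cM$ in $G(\omega)$ are the two \emph{terminals} $f_1,f_2$, and $\La_n(f_1)$ contains at most $M$ vital switches. We identify a plug with its cell. Distinct plugs share no edges, and at most $CM$ of them meet a box of side $n$. A simple path that meets $\cM$ and has both ends outside $\cM$ \emph{traverses} the plug from one terminal to the other.

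A \emph{type} is a translation-invariant property of triples $(f_1,\cM,f_2)$. It may depend on the triple, and on the positions of the vital switches and of the other points of $\omega$ in $\La_n(f_1)$. It may not depend on which vital switches belong to $\omega$.

\subsection{Every long path traverses plugs}

\begin{prop}\label{block}
There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that a link of type $\cT$ exists with probability at least $q$, and that $\P(\cG^c)\le c_0q$. Then there are $c,C$, depending only on $q$ and $M$, such that the following holds if $Cn\le L_\zeta$. For every $t\ge1$, with probability at least $1-Ce^{-ct}$, every simple path of $G$ that starts in $\La_{tn}$ and has diameter at least $tn$ traverses at least $ct$ plugs of type $\cT$.
\end{prop}

\begin{proof}
Let $N=t_0n$, with $t_0$ to be chosen large. Attach to the sites $z\in n\Z^2$ independent Bernoulli variables $\xi_z$ of mean $\tau\in[0,\frac12]$. If $\xi_z=1$, delete the cells of all plugs of type $\cT$ with $f_1\in\La_n(z)$. This deletion is determined by the configuration in $\La_{3n}(z)$ and takes place there. Let $F$ be the indicator that the surviving graph joins $\mathsf S=\La_N$ to $\mathsf T=\La_{4N}^c$, and put $f(\tau)=\E F$.

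Let $I_z$ be the probability that $\xi_z$ is pivotal, so that $-f'=I:=\sum_zI_z$. Let $V_z$ be the probability that $F$ changes when the configuration in the block $\La_{n/2}(z)$ is resampled.

Fix $z$ at distance at least $100n$ from $\mathsf S\cup\mathsf T$, and centre all boxes and events of Steps 1 and 2 at $z$. Let $\tilde\omega$ and $\tilde F$ be the surviving configuration and the indicator obtained by setting $\xi_y=0$ for $y\in\La_{50n}$. Let $\Piv(\rho)$ be the event that in $G(\tilde\omega\setminus\La_\rho)$ the sets $\mathsf S$ and $\mathsf T$ are not joined, but each is joined to $\La_{\rho+1}$. Let $J$ be the event that a link of type $\cT$ exists. It is determined by $\La_{3n}$.

\medskip\noindent\textbf{Step 1: surgery.} We claim that
\begin{equation}\label{surg}
\P(J\cap\cG\cap\Piv(3n))\le C4^MI_z .
\end{equation}
Assume the event on the left and fix a link of type $\cT$, with atom $\cK$. Put $U=\La_{7n}$. In the Gilbert graph on $(\omega^+\cap U)\cup(\tilde\omega\setminus U)$, identify the points of $\mathsf S$, identify the points of $\mathsf T$, and contract every edge that has no switch of $U$ as an endpoint. Call the result $\Gamma'$. By (G1) it agrees with $\Gamma$ except within distance $2s$ of $U^c$, and \eqref{star} holds for it.

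Stop the two paths given by $\Piv(3n)$ when they enter $\La_{4n}$. Their images in $\Gamma'$ are disjoint, since a common vertex would join them outside $\La_{3n}$. The two parts of the path that defines the link are also disjoint, and all four paths avoid $\cK$.

Let $v\neq\cK$ be any vertex of $\Gamma'$. At least one path of each pair avoids $v$. Take the crossings of (G2) in $\La_{6n}$ and discard those within distance $2s$ of $\cK$ or $v$. These two obstacles have diameter at most $s$ whenever they are relevant. Hence the remaining crossings contain a connected network that meets every path of diameter at least $1000s$ in $\La_{5n}$. Thus no single vertex separates $\{f_1,f_2\}$ from $\{\mathsf S,\mathsf T\}$ in $\Gamma'\setminus\{\cK\}$. By Menger's theorem there is a simple path $P$ from $\mathsf S$ to $\mathsf T$ in $\Gamma'$ that passes consecutively through $f_1,\cK,f_2$, in one order or the other.

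Change $\omega$ so that the vital switches of $U$ that it contains are exactly those on $P$. By \eqref{star}, every switch on a simple path from $\mathsf S$ to $\mathsf T$ is vital. In particular $P$ is present in the new configuration. By (G4), a vital switch is adjacent to no switch, and to at most two contracted vertices that can lie on such a path. Indeed, each of these is $\mathsf S$ or $\mathsf T$ or is adjacent to a second switch, so it contains a crossing component as in (G4). Therefore $P$ is now the only simple path from $\mathsf S$ to $\mathsf T$.

The cell $\cM$ has not changed. If it had a neighbour other than $f_1,f_2$, that neighbour would lie on $P$ and would give a second path. So $(f_1,\cM,f_2)$ is a plug of type $\cT$, and deleting it disconnects $\mathsf S$ from $\mathsf T$. Hence $\xi_z$ is pivotal if the other $\xi_y$, $y\in\La_{50n}$, vanish. We have prescribed the states of at most $M$ switches, in a set determined by $\omega^\pm$, and of boundedly many $\xi_y$. This proves \eqref{surg}.

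\medskip\noindent\textbf{Step 2: comparison of influences.} Put $\hat I_z=\sum_{y\in\La_{50n}}I_y$. Setting the $\xi_y$ to zero one at a time shows that $\P(F\ne\tilde F)\le C\hat I_z$. Consequently
\[
V_z\le\P(\Piv(3n))+C\hat I_z .
\]
The event $J$ is independent of $\Piv(3n)$, the event $\cG$ is independent of $\Piv(9n)$, and $\Piv(3n)\subset\Piv(9n)$. So \eqref{surg} gives
\[
q\,\P(\Piv(3n))\le C4^MI_z+c_0q\,\P(\Piv(9n)).
\]

Now condition on everything except the blocks centred in $\La_{20n}$. The function $\tilde F$ is increasing in $\omega$ on these blocks. Write $\Piv(9n)=E_1\cap E_0$, where $E_1$ is the increasing event that both $\mathsf S$ and $\mathsf T$ are joined to $\La_{9n+1}$, and $E_0$ is the decreasing event that no path from $\mathsf S$ to $\mathsf T$ avoids $\La_{9n}$. Together with a circuit in $\La_{19n}\setminus\La_{10n}$, the event $E_1$ forces $\tilde F=1$. Together with the absence of a crossing of this annulus, $E_0$ forces $\tilde F=0$. By FKG and (K2), conditionally,
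\[
\mathrm{Var}(\tilde F)\ge c\,\P(E_1)\P(E_0)\ge c\,\P(\Piv(9n)).
\]
The Efron--Stein inequality now yields $\P(\Piv(9n))\le C\sum_{y\in\La_{20n}}V_y+C\hat I_z$, with an absolute constant. If $c_0$ is small, we conclude that
\begin{equation}\label{infl}
V_z\le C\hat I_z+\frac1{2\cdot41^2}\sum_{y\in\La_{20n}}V_y .
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.} Return to boxes centred at the origin. Let $S_j$ be the sum of $V_z$ over the sites within distance $20jn$ of $\La_{3N}\setminus\La_{2N}$. By \eqref{infl}, $S_j\le CI+\frac12S_{j+1}$ for $j\le t_0/100$. Since $S_j\le Ct_0^2$, we get $S_1\le C(I+1)$.

Let $F'\ge F$ be the indicator that $G(\omega)$ crosses $\La_{3N}\setminus\La_{2N}$. By (K2), $\mathrm{Cov}(F,F')=f(\tau)\P(F'=0)\ge cf(\tau)$. One can determine $F'$ by choosing a uniformly random square contour in this annulus and exploring, block by block, the clusters in the annulus that meet it. By (K2), each block is revealed with probability at most $Ct_0^{-\alpha}$.

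The two-function inequality of \cite{OSSS} bounds $\mathrm{Cov}(F,F')$, up to a constant, by the sum over coordinates of the revealment for $F'$ times the resampling influence on $F$. Its proof applies to any product space. Hence $f\le Ct_0^{-\alpha}(1-f')$, and integration over $[0,\frac12]$ gives $f(\frac12)\le Ct_0^{-\alpha}$.

Thus, with probability as close to $1$ as we wish, every crossing of $\La_{4N}\setminus\La_N$ meets a plug of type $\cT$. This event has finite range on scale $N$. A Peierls estimate on $N\Z^2$ shows that, with probability at least $1-Ce^{-ct}$, every path as in the statement crosses $ct$ such annuli that are well separated from each other and from its ends. In each of them it traverses a different plug.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm1}}\label{sec34}

Define
\[
\Sigma(z,n)=\sum_{\mathsf C}\max_{x,y\in\mathsf C}\cR_{\La_{2n}(z)}(x,y),\qquad R(n)=1+\E\Sigma(0,n),
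\]
where $\mathsf C$ ranges over the components of $G\cap\La_n(z)$ of diameter at least $n/4$. Using shortest paths, $\Sigma(n)\le Cn^2$.

For $n'=n/b\ge4$, every edge of such a component lies in a component of diameter at least $n'/4$ of some box $\La_{n'}(z)\subset\La_n$ with $z\in n'\Z^2$. Each of these smaller components belongs to only one $\mathsf C$. Since resistance is a metric,
\begin{equation}\label{sub}
\Sigma(0,n)\le\sum_{z\in n'\Z^2\cap\La_n}\Sigma(z,n').
\end{equation}
We will represent a unit current by a random simple path, whose probability of using an edge is the absolute value of the current through that edge.

\medskip\noindent\textbf{A first lower bound.} With probability at least $c$, both $\cG$ and $\{\cR(n/4)<\infty\}$ occur, provided that $\P(\cG^c)$ is small enough. Then $\cR(n/4)\le\Sigma(n)$. By Lemma \ref{links}(a), some switch carries at least $1/M$ of the unit current across the annulus. The number of vertices that carry this much is at most $CM^2\Delta\,\Sigma(n)$, where $\Delta$ is the maximal degree in $\La_n$. Given $\omega$, each vertex is a switch with probability at most $C\delta$. Therefore $c\le Cw(n)\E[\Delta\,\Sigma(n)]$. Since $\P(\Delta>\log n)$ decays faster than any power of $n$, we obtain $R(n)\ge c/(w(n)\log n)$. Decreasing $\alpha$, we may assume that $R(n)\ge cn^\alpha$.

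\medskip\noindent\textbf{Moments in terms of quantiles.} Fix $p>8/\alpha$ and a large integer $b$. Put $q=b^{-4p}/2$ and $\varepsilon_0=10^{-4}/b$, and choose $A,M,r_0$ so that $\P(\cG^c)\le c_0q/8$. Let $Q(n)\ge0$ be the least number for which the following has probability at least $1-q$: for all $x,y$ joined in $G\cap\La_n$ there are $x',y'$, joined to them within distance $n/(2b)$, with $\cR_{\La_{2n}}(x',y')\le Q(n)$.

On this event $\Sigma(n)\le k(0,n)\bigl(Q(n)+2\max_z\Sigma(z,n/b)\bigr)$. By \eqref{bk}, $k(0,n)\le Cp\log b$ with probability at least $1-q$. For $b$ large, Lemma \ref{moment} gives
\begin{equation}\label{rec}
\|\Sigma(n)\|_p\le CQ(n)+b^{\alpha/2}\|\Sigma(n/b)\|_p .
\end{equation}

\medskip\noindent\textbf{Quantiles give lower bounds.} If $Q(n)>0$, then Lemma \ref{links}(b) shows that, with probability at least $q/2$,
\begin{equation}\label{exp}
\text{there is a link with terminals in $\omega$ and }\cR_{\La_{2n}}(f_1,f_2)\ge Q(n)/(2M).
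\end{equation}
Apply Proposition \ref{block} to the type ``the resistance between $f_1$ and $f_2$ in $G(\cM\cup\{f_1,f_2\})$ is at least $Q(n)/(2M)$''.

Let $t=N/n$, and let $i_\cM$ be the part of the unit current for $\cR(N)$ that traverses the plug $\cM$. With probability at least $1-Ce^{-ct}$ we have $\sum i_\cM\ge ct$. In that case
\[
\cR(N)\ge cQ(n)\sum i_\cM^2\ge cQ(n)\,t^2/\#\{\cM:i_\cM>0\}.
\]
The denominator is at most $Ct^2$. If $N\le L_\zeta$, its mean is at most $Ct^{2-\alpha}$, because each of these plugs is joined to distance $cN$. Recall that $\Sigma(N)\ge\cR(N/4)$ with probability at least $c$. So for a large integer $C_1$,
\begin{align}
\P(\cR(N)<cQ(n))&\le Ce^{-cN/n}&&(N\ge n,\ C_1n\le L_\zeta),\label{low1}\\
R(N)&\ge c(N/n)^\alpha Q(n)&&(C_1n\le N\le L_\zeta).\label{low2}
\end{align}

\medskip\noindent\textbf{Closing the loop.} Put $n_j=n/(C_1b^j)$. Use \eqref{sub} once, and then iterate \eqref{rec} down to a bounded scale. By \eqref{low2}, for $n\le N\le L_\zeta$,
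\begin{equation}\label{loop}
\|\Sigma(n)\|_p\le Cn^{\alpha/2}+C\sum_jb^{j\alpha/2}Q(n_j)\le C(n/N)^\alpha R(N).
\end{equation}
This gives the lower bound on $R(N)/R(n)$, and \eqref{sub} gives the upper bound. Thus (iii) holds.

With $N=n$ we get $\|\Sigma(n)\|_p\le C_pR(n)$. A component of smaller diameter is counted by $\Sigma$ in a dyadic sub-box of comparable size, or has bounded resistance diameter. Hence $\E D(n)^p\le C_pR(n)^p\sum_j4^j2^{-j\alpha p}$, which proves (i).

Finally, the $j$-th term of the sum in \eqref{loop} is at most $Cb^{-j\alpha/2}R(n)$, and $n^{\alpha/2}=o(R(n))$. Therefore
\begin{equation}\label{goodscale}
Q(n_j)\ge cR(n)\quad\text{for some }j\le C.
\end{equation}
Now (ii) follows from \eqref{low1}. The final assertion of the theorem follows from (i)--(iii) and (K2), since $\cR(n)\le D(3n)$ when $\cR(n)$ is finite.\qed

\medskip
By \eqref{sub}, the bound $\|D(n)\|_p\le CR(L_\zeta)$ also holds when $n$ is a bounded multiple of $L_\zeta$.

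\section{Proof of Theorem \ref{thm2}}

We may increase $\beta$, so assume $\beta\ge1$ and put $m=\beta/2<1$. For a continuum state $u$ and $x\in\omega$, let $\bar u(x)$ be the median of $u$ on the disc of radius $\frac14$ about $x$. We use medians because they commute with continuous nondecreasing maps.

\subsection{Neck estimates}

\begin{lemma}\label{local}
\begin{enumerate}
\item[(a)] For an edge $e=\{x,y\}$, one has $|\bar u(x)-\bar u(y)|^2\le Ch_e^{-m}\cE(u;B(x)\cup B(y))$.
\item[(b)] For some $p_0>2$, one has $\|u-\bar u(x)\|_{L^{p_0}(B(x))}^2\le C\cE(u;B(x))$.
\item[(c)] Every graph state $g$ has an extension $\mathrm{Ext}\,g$ to $\cC$ such that on each $B(x)$, $x\in\omega$,
\[
|\mathrm{Ext}\,g-g(x)|^2+|\nabla\mathrm{Ext}\,g|^2\le C\cE(g;\La_2(x)).
\]
Its values on $B(x)$ are convex combinations of values of $g$ in $\La_2(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The union $B(x)\cup B(y)$ contains the disc of radius $\max\{t,\sqrt{h_e}/2\}$ about the point of the segment $[x,y]$ at distance $t$ from its midpoint. Chain discs of half these radii, so that the radii $\rho_j$ grow geometrically from $c\sqrt{h_e}$. By Poincar\'e's inequality, consecutive means differ by at most $C\rho_j^{-\beta/2}\cE^{1/2}$. Sum over $j$.

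(b) This is the improved Sobolev--Poincar\'e inequality \cite{H}: on a disc, $\inf_c\|u-c\|_{L^{p_0}}\le C\|\mathrm{dist}^{\beta/2}\nabla u\|_{L^2}$ for $2<p_0<4/\beta$.

(c) Take a maximal $\frac14$-separated subset of $\omega$. For $y$ in this subset let $\phi_y=(1-d_\cC(\cdot,y))_+$, where $d_\cC$ is the inner distance of $\cC$. Then $\sum\phi_y\ge\frac14$, with boundedly many nonzero terms at each point. Put $\mathrm{Ext}\,g=\sum\phi_yg(y)/\sum\phi_y$. If $\phi_y$ does not vanish on $B(x)$, then $y$ is joined to $x$ in $G\cap\La_2(x)$ by a path of bounded length.
\end{proof}

Call an edge of $G$ an \emph{$(h,s)$-neck} if its overlap is at most $h$ and it is $s$-important at level $\max\{h,|\zeta-\zeta_c|\}$. If $s\le L_\zeta$ and $h\le w(s)$, then Lemma \ref{stab} gives
\begin{equation}\label{necks}
\E\,\#\{(h,s)\text{-necks in }\La_n\}\le C(n/s)^2h/w(s).
\end{equation}

\begin{lemma}\label{neck}
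Let $\eta,p>0$ and $n\le L_\zeta$. With probability at least $1-Cn^{-p}$, for all $h>0$, all $x,y$ joined in $G_h\cap\La_n$ and all continuum states $u$,
\[
|\bar u(x)-\bar u(y)|^2\le n^\eta\bigl(R(n)+h^{-m}\bigr)\cE(u;\La_{3n}).
\]
\end{lemma}
\begin{proof}
Write $X\prec Y$ if, for every $\eta>0$, one has $X\le n^\eta Y$ outside an event whose probability decays faster than any power of $n$. Such bounds hold simultaneously for polynomially many boxes. Let $\eta_*$ be the infimum of the exponents for which the lemma holds for all $p$. Lemma \ref{local}(a), applied along a simple path, gives $\eta_*\le4$. We show that $\eta_*\le(1-\kappa)\eta_*$ for some $\kappa>0$.

Put $r=n^{1-\kappa}$ and $h'=w(r)(r/n)^2$. Since $m<1$, Theorem \ref{thm1}(iii) gives $h'^{-m}\le R(r)$ when $\kappa$ is small. By \eqref{necks}, Markov's inequality and Lemma \ref{moment} with $k=0$, the number of $(h',\rho)$-necks in $\La_\rho(z)$ has $L^p$ norm at most $C_p\rho^{3/p}$ for $\rho\le r$. So this number is $\prec1$. A box of size $r$ contains an $(h',r)$-neck with probability at most $C(r/n)^2$. By finite-range dependence, $\prec1$ of the boxes in $\La_{3n}$ do so.

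Given $x,y$ and $h$, let $P$ be the set of edges $e$ in $\La_{3n}$ that are $(h',\rho_e)$-necks, where $\rho_e=\min\{r,|e-x|_\infty,|e-y|_\infty\}$. A dyadic decomposition around $x$ and $y$ shows that $|P|\prec1$. Let $P_0\subset P$ consist of the edges with overlap at most $h$.

The points $x,y$ are joined in $\La_n$ by a path avoiding $P_0$. Cover $\La_n$, apart from a bounded neighbourhood of $P_0$, by the central halves of $\prec1$ Whitney boxes whose doubles lie in $\La_{2n}$ and avoid $P_0$. The path is covered by $\prec1$ components of these boxes, by \eqref{bk}, and by $\prec1$ single edges. By Theorem \ref{thm1}(i), the resistance between $x$ and $y$ in $\La_{2n}$ with $P_0$ removed is $\prec R(n)$.

Let $\gamma$ be the random path representing the corresponding current. For $z\in r\Z^2$, let $i_z$ be the probability that $\gamma$ meets $\La_{3r}(z)$. Unless $x$ is near $z$, the current has energy at least $i_z^2\cR(z,3r)$ in $\La_{7r}(z)$. Theorem \ref{thm1}(ii) and (iii) give $R(r)\prec\cR(z,3r)$. Hence
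\[
\sum_zi_z^2\prec R(n)/R(r).
\]

By Lemma \ref{shadow}, there is a path from $x$ to $y$ within distance $2r$ of $\gamma$ that uses only edges of $G_{h'}$ and of $P\setminus P_0$. Each of its $G_{h'}$-edges lies in a component of $G_{h'}\cap\La_r(z)$, with $z\in r\Z^2$ nearest to the edge. This component has diameter at least $r/4$, or contains $x$ or an endpoint of an edge of $P$. So there are $\prec1$ such components per box. Apply the lemma at scale $r$ to these components, and Lemma \ref{local}(a) to the edges of $P\setminus P_0$:
\[
|\bar u(x)-\bar u(y)|\prec\bigl(h^{-m}\cE(u;\La_{3n})\bigr)^{1/2}+\sum_{z:\ \gamma\text{ meets }\La_{3r}(z)}\bigl(r^{\eta_*}R(r)\,\cE(u;\La_{3r}(z))\bigr)^{1/2}.
\]
Average over $\gamma$ and use Cauchy--Schwarz. The square of the left side is $\prec(h^{-m}+r^{\eta_*}R(n))\cE(u;\La_{3n})$, as required.
\end{proof}

The energy does not control $\bar u$ on dead ends behind very narrow necks. We therefore read $u$ at nearby well-connected vertices. For a small $\kappa>0$ put
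\[
s_r=r^{1-\kappa},\qquad h_r=w(r)r^{-5\kappa},\qquad\underline h_r=w(r)r^{-8\kappa}.
\]
We choose $\kappa\le\frac1{10}$ so that $\underline h_r^{-m}\le R(s_r)$ for large $r\le L_\zeta$. Note that $\underline h_r\le h_{r'}\le h_r$ for $r\le r'\le r^{1+\kappa/2}$.

For $x\in\omega$, choose a vertex $x^*$ that is joined to $x$ in $G\cap\La_{30s_r}(x)$ and lies on a $G_{h_r}$-path of diameter at least $4s_r$ in this box. Use a translation-covariant local rule, and put $x^*=x$ if there is no such vertex. The \emph{trace} of a continuum state at scale $r$ is $u_r(x)=\bar u(x^*)$. For a graph state put $u_r=\bar u=u$. Call a vertex \emph{$r$-solid} if it lies on a $G_{\underline h_r}$-path of diameter at least $4s_r$.

For either kind of state, let $X(z,r)$ be the least number such that
\[
|u_r(x)-u_r(y)|^2\le X(z,r)\,R(r)\,\cE(u;\La_{20r}(z))
\]
for all $u$ and all $2r$-large $x,y$ joined in $G\cap\La_r(z)$. For graph states, $X\le D/R$.

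\begin{lemma}\label{trace}
Let $4r\le L_\zeta$. With probability at least $1-Cr^{-\kappa}$, for all $r'\in[r,r^{1+\kappa/2}]$, all $r$-large $x\in\La_{5r'}$ and all $u$,
\[
|u_r(x)-u_{r'}(x)|^2\le R(r)\,\cE(u;\La_r(x)).
\]
On the same event, this bound holds for $|u_r(x)-\bar u(x)|^2$ if $x$ is $r$-solid. Moreover, $\P(X(z,r)>r^\eta)\le C_\eta r^{-\kappa}$ for every $\eta>0$.
\end{lemma}
\begin{proof}
By \eqref{necks}, with probability at least $1-Cr^{-\kappa}$ there is no $(h_r,s_r)$-neck in $\La_{r^{1+\kappa}}$, and hence no $(h_{r'},s_{r'})$-neck. Apply Lemma \ref{shadow} to a path from $x$ to distance $20s_{r'}$. It shows that $x^*$ exists at every scale $r'$, and $x^*$ is then $r$-solid.

By the second part of Lemma \ref{shadow}, two $r$-solid vertices joined in $G\cap\La_\rho(z)$, with $\rho\ge2s_r$, are joined in $G_{\underline h_r}\cap\La_{2\rho}(z)$. By Lemma \ref{neck}, the squared difference of their medians is at most $r^\eta R(\rho)\cE(u;\La_{6\rho}(z))$. For the first two claims take $\rho=Cr^{1-\kappa/2}$ and use Theorem \ref{thm1}(iii). For the last take $\rho=2r$.
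\end{proof}

\subsection{Comparing the two energies}

We treat two directions at once. In direction $+$, the \emph{source} states are graph states and the \emph{target} states are continuum states. In direction $-$ the roles are reversed. For a target state $v$ and a number $t$, write $|v-t|_x$ for $|v(x)-t|$ in the graph case and for $\|v-t\|_{L^\infty(B(x))}$ in the continuum case.

Put $\kappa_1=\kappa/100$. For $K_0\le K\le r^{\kappa_1}$, with $K_0$ large, let $\theta=\theta(K)=1/\lceil K^{\alpha/100}\rceil$. A point $z$ is \emph{$(r,K,\lambda)$-good} if for every source state $u$ there is a target state $v$ such that, with $E_z=\cE(u;\La_{(1+2\theta)r}(z))$,
\begin{equation}\label{good}
\cE(v;\La_{(1+\theta)r}(z))\le\lambda E_z,\qquad|v-u_r(x)|_x^2\le\theta^6R(r)E_z
\end{equation}
for all $r$-large $x\in\La_{(1+\theta)r}(z)$. This event is determined by $\La_{4r}(z)$. Let $\mathsf H(r,K,\lambda)$ be the statement that it has probability at least $1-K^{-10}$.

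A point $z$ is \emph{regular} if two conditions hold. First, $k(z,r)\le\theta^{-1}$, and $X(z,r)\le\theta^{-1}$ for source states. Second, there is a target state $0\le\psi_z\le1$ that equals $1$ on $\La_r(z)$, vanishes outside $\La_{(1+\theta/2)r}(z)$, and has energy at most $\theta^{-4}/R(r)$.

Such a cut-off exists except with probability $C_pK^{-p}$. To see this, cover the $3$-neighbourhood of $\partial\La_r(z)$ by $C/\theta$ boxes of radius $\theta r/20$. By Theorem \ref{thm1}(ii) with $n=\theta^{1.1}r$, the equilibrium potentials of the surrounding annuli all have energy at most $C\theta^{-2.2}/R(r)$ with the required probability. Take the maximum of these potentials and of $1_{\La_r(z)}$, and in direction $+$ apply $\mathrm{Ext}$.

Call $(r,K)$ \emph{admissible} if $K_0\le K\le r^{\kappa_1}$, $Kr\le L_\zeta$, and a point is regular with probability at least $1-K^{-19}$. By Lemma \ref{trace}, the last condition holds whenever $K\ge r^{\kappa_1/3}$.

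\begin{lemma}\label{glue}
Let $\mathsf B\subset\mathsf B'$ be concentric boxes whose radii differ by at least $100r$. Let $V\subset\omega$, and let $Z\subset\R^2$ be finite. Assume that all points of $\theta r\Z^2\cap\mathsf B'$ are regular. Assume also that each such point $z$ at distance more than $10r$ from $Z$ is $(r,K,\lambda)$-good, and that no edge in $\La_{4r}(z)$ joins $V$ to $\omega\setminus V$. Then for every source state $u$ there is a target state $v$ on $V\cap\mathsf B$ with
\begin{align*}
\cE(v;V\cap\mathsf B)&\le\bigl(\lambda+C\theta(1+\lambda)\bigr)\cE(u;V\cap\mathsf B'),\\
|v-u_r(x)|_x^2&\le C(1+|Z|)^2\theta^{-3}R(r)\cE(u;\mathsf B')\qquad\text{for $2r$-large }x\in V\cap\mathsf B .
\end{align*}
Moreover, $v$ is locally constant within distance $r$ of $Z$.
\end{lemma}

Here a state on $V$ lives on $G(V)$ or on the union of the discs centred in $V$, and its energy is restricted accordingly.

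\begin{proof}
Take $v$ constant on each cluster of diameter less than $2r$, and consider only the other clusters. We may discard the points of $Z$ that are farther than $20r$ from $\mathsf B$. Consider the components of diameter at least $r/4$ of $G\cap\La_r(z)$, for $z\in r\Z^2$ within distance $15r$ of $Z$. There are at most $C|Z|\theta^{-1}$ of them. On each, $u_r$ ranges over an interval of length at most $(\theta^{-1}R(r)\cE(u;\mathsf B'))^{1/2}$.

Let $\Phi(0)=0$, and let $\Phi'$ equal $0$ on these intervals and $1$ elsewhere. Replace $u$ by $\Phi\circ u$. This does not increase the energy of any set, and it changes $u_r$ by no more than the permitted error. Now $u_r$ is constant along every edge within distance $14r$ of $Z$.

Among the translates of $2r\Z^2$ contained in $\theta r\Z^2$, choose one for which
\[
\sum_zE_z\le(1+C\theta)\,\cE(u;V\cap\mathsf B'),
\]
where $E_z$ is the energy on $V\cap\La_{(1+2\theta)r}(z)$ and the sum is over the tiles $\La_r(z)$ near $\mathsf B$. Averaging over the translates shows that this is possible. If $z$ is within distance $10r$ of $Z$, let $v_z$ be the locally constant state with values $u_r$. Otherwise obtain $v_z$ from \eqref{good}, applied to the state that equals $u$ on $V$ and $0$ elsewhere near $z$. In both cases \eqref{good} holds on $V$.

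Order the sites, and put $\chi_z=\psi_z\prod_{y<z}(1-\psi_y)$ and $v=\sum\chi_zv_z$. The $\chi_z$ form a partition of unity, so near a vertex $x$,
\[
\nabla v=\sum_z\chi_z\nabla v_z+\sum_z(v_z-u_r(x))\nabla\chi_z .
\]
The same identity holds for differences along an edge, with $\chi_z$ and $v_z$ evaluated at opposite endpoints. By convexity, the first sum has energy at most $\lambda\sum E_z$. Each $|\nabla\chi_z|$ is bounded by the sum of $|\nabla\psi_y|$ over neighbouring tiles, so the second sum has energy at most $C\theta^6\theta^{-4}\sum E_z$. Minkowski's inequality gives the energy bound. The other claims hold because $v$ is a convex combination of the $v_z$.
\end{proof}

\begin{lemma}\label{step}
Let $(r,K)$ be admissible and assume $\mathsf H(r,K,\lambda)$. Then $\mathsf H(r',K',\lambda')$ holds for $K^{1/2}r\le r'\le Kr$ and $K\le K'\le\min\{K^{1.1},r'^{\kappa_1}\}$, where $1+\lambda'=(1+\lambda)(1+C\theta(K))$. The failure probability is in fact at most $K^{-13}$, even if the second bound in \eqref{good} is halved.
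\end{lemma}
\begin{proof}
Put $\theta'=\theta(K')$, $\mathsf B=\La_{(1+\theta')r'}$ and $\mathsf B'=\La_{(1+2\theta')r'}$. There are at most $K^3$ points of $\theta r\Z^2$ in $\mathsf B'$. With probability at least $1-K^{-13}$, all of them are regular, the event of Lemma \ref{trace} holds, and no two points at distance more than $10r$ both fail to be good. Apply Lemma \ref{glue} with $V=\omega$ and $|Z|\le1$. By Theorem \ref{thm1}(iii), $C\theta^{-3}R(r)\le\frac12\theta'^6R(r')$.
\end{proof}

We iterate this lemma with $K'=\min\{K^{1.1},r'^{\kappa_1}\}$. After finitely many steps $K=r^{\kappa_1}$. From then on, each step may multiply $\log r$ by any factor in $[1+\kappa_1/2,1+\kappa_1]$, so every large scale can be reached. The values $\theta(K)$ along the way have sum at most a constant times the first one. Hence, provided that the pairs visited are admissible,
\begin{equation}\label{prop}
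\mathsf H(r,K,\lambda)\ \Longrightarrow\ \mathsf H\bigl(n,n^{\kappa_1},(1+\lambda)(1+C\theta(K))-1\bigr)\quad\text{for all large $n$ with }n^{1+\kappa_1}\le L_\zeta .
\end{equation}
If initially $K=r^{\kappa_1}$, then all pairs visited are admissible.

For the rest of this subsection and in the next one, let $\zeta=\zeta_c$. In the two directions define
\[
\lambda^\pm=\inf\{\lambda:\mathsf H(n,n^{\kappa_1},\lambda)\text{ holds for all large }n\}.
\]
Both constants are finite. Indeed, by \eqref{prop} it suffices to verify $\mathsf H(r,r^{\kappa_1},\lambda)$ for one large $r$ and some $\lambda$. In direction $+$ take $v=\mathrm{Ext}\,u$. In direction $-$ take $v=u_r$. By Lemma \ref{local}(a), its energy is at most an almost surely finite multiple of $E_z$, and we let $\lambda$ be a high quantile of that multiple.

Finiteness improves our bound on $X$. In direction $-$, if $z$ is good at scale $2r$ and the event of Lemma \ref{trace} holds, then $X(z,r)\le C(1+D(z,r)/R(r))$. So for both kinds of states,
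\begin{equation}\label{Xtail}
\P(X(z,r)>y)\le C_py^{-p}+Cr^{-10\kappa_1}.
\end{equation}
Consequently, after increasing $K_0$, every pair with $K_0\le K\le r^{\kappa_1}$ is admissible at $\zeta_c$.

\subsection{The two constants are reciprocal}

\begin{prop}\label{recip}
$\lambda^+\lambda^-\le1$.
\end{prop}
\begin{proof}
Suppose not, and fix $\mu$ with $1/\lambda^-<\mu<\lambda^+$.

\medskip\noindent\textbf{Step 1: choice of a type.} Use the parameters of Section \ref{sec34} for one fixed $p$. By \eqref{exp}, \eqref{goodscale} and Theorem \ref{thm1}(iii), there are arbitrarily large $n$ for which, with probability at least $q/2$, some link has $\cR_{\La_{2n}}(f_1,f_2)\ge cR(n)$. Define $r$ and $K=r^{\kappa_1}$ by $n=K^{3/4}r$.

With probability tending to $1$, the terminals of every such link are joined in $G(\cM\cup\{f_1,f_2\})$ by a path with all overlaps larger than $\underline h_r$. Otherwise, start from the hybrid given by the path that defines the link, including all edges between $\cK$ and the terminals. Delete the edges of $G(\cK\cup\{f_1,f_2\})$ with overlap at most $\underline h_r$ one at a time, until $f_1$ and $f_2$ are separated. The last edge deleted is $s$-important. By Lemma \ref{stab}, the mean number of such edges is $O(\underline h_r/w(n))=o(1)$.

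With probability tending to $1$, this path also has diameter at least $2r$, because $\max_{z\in r\Z^2\cap\La_{2n}}D(z,4r)=o(R(n))$ in probability. In particular the terminals are $r$-solid.

Let $\mathfrak c^G$ be the conductance between the terminals in $G(\cM\cup\{f_1,f_2\})$. Let $\mathfrak c^a$ be the infimum of the continuum energies, on the union of the corresponding discs, of the states that equal $0$ on $B(f_1)$, equal $1$ on $B(f_2)$, and are locally constant within distance $\ell$ of every vital switch. Because of the last condition, $\mathfrak c^a$ does not depend on which vital switches are present.

Define type $+$ by the existence of a path as above together with $\mathfrak c^G\le C/R(n)$ and $\mathfrak c^a\le\mu\mathfrak c^G$. Define type $-$ in the same way, but with $\mathfrak c^a>\mu\mathfrak c^G$. For infinitely many $n$, links of one of these types exist with probability at least $q/8$, so Proposition \ref{block} applies to it. Work along these $n$ and in the direction with the same sign, and let $\lambda>0$ be the corresponding constant $\lambda^\pm$. There is a fixed $\lambda_0<\lambda$ such that the plugs of our type satisfy
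\begin{equation}\label{type}
\mathfrak c^{\rm target}\le\lambda_0\,\mathfrak c^{\rm source},\qquad\mathfrak c^{\rm target}\le C/R(n).
\end{equation}
From now on, ``plug'' means a plug of this type.

Fix $\eta=\alpha/1000$ and a large $t$, and put $N=tn$, $\vartheta=\theta(t)$ and $n'=n\log^2t$. We show that $0$ is $(N,t,\lambda(1-t^{-3\eta}))$-good with probability at least $1-t^{-10}$ when $n$ is large. Below, $o(1)$ refers to $n\to\infty$ with $t$ fixed, uniformly in the state.

Let $u$ be a source state, normalized so that $E:=\cE(u;\La_{(1+2\vartheta)N})=1/R(n)$. All the constructions have range $O(n')$, which is much smaller than $\vartheta N$. We perform them in slightly shrinking boxes that contain $\La_{(1+\vartheta)N}$, and omit these boxes from the notation. We set the target state to zero on clusters of diameter less than $N$ and disregard those clusters.

\medskip\noindent\textbf{Step 2: flattening the source.} Let $Z$ be the set of vital switches in the box, and let $Z'$ be the set of points of $\omega$ within distance $\ell+3$ of $Z$. By Lemma \ref{stab} and a first-moment bound, with probability $1-o(1)$ we have $|Z|,|Z'|\le\log n$, and all edges within $Z'$ have overlap at least $1/\log n$.

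In direction $+$ put $u^\flat=u$. In direction $-$, let $\Phi$ collapse, as in Lemma \ref{glue}, the intervals of radius $\epsilon=\log^{-2}n$ about the values $\bar u(x)$, $x\in Z'$. By Lemma \ref{local}(a), the values $\Phi(\bar u(x))$ agree for adjacent points of $Z'$. They thus define a locally constant function $u_0$ on the discs centred in $Z'$. By Lemma \ref{local}(b), and since $E\le Cn^{-\alpha}$,
\[
\int|\Phi\circ u-u_0|^2\le C|Z'|\,\epsilon^{2-p_0}E^{p_0/2}=o(E),
\]
where the integral is over these discs. Interpolate with a Lipschitz cut-off between $u_0$, within distance $\ell$ of $Z$, and $\Phi\circ u$, beyond distance $\ell+1$. The resulting state $u^\flat$ has energy at most $(1+o(1))E$. Its medians are $\Phi(\bar u)=\bar u+o(1)$.

\medskip\noindent\textbf{Step 3: the target state.} Let $V$ be the set of vertices outside the cells of the plugs. Let $E_V$ and $E_\Pi$ be the energies of $u^\flat$ on $V$ and on the plugs. Then $E_V+E_\Pi\le(1+o(1))E$.

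Fix $\lambda_1>\lambda$. With probability $1-o(1)$, all the points of $\theta(K)r\Z^2$ in the box are regular and $(r,K,\lambda_1)$-good, and the event of Lemma \ref{trace} holds. Lemma \ref{glue} then gives a target state $v_0$ on $V$ with
\[
\cE(v_0;V)\le\lambda_1E_V+o(E),\qquad|v_0-u_r(x)|_x=o(1),
\]
which is constant on the disc of each terminal. Terminals are $r$-solid, so at a terminal $v_0=u^\flat+o(1)$ by Lemma \ref{trace}. Write $\Delta$ for the difference between the values at the two terminals of a plug. There are at most $Ct^2$ plugs, so \eqref{type} gives
\[
\sum_{\rm plugs}\mathfrak c^{\rm target}|\Delta v_0|^2\le\lambda_0E_\Pi+o(E).
\]

By Proposition \ref{block} and \eqref{Xtail}, with probability at least $1-C_pt^{-p}-o(1)$ the following hold. All components of $G(V)$ that meet the box have diameter at most $n'/10$, and $X(z,n')\le t^\eta$ for all $z\in n'\Z^2$ in the box. Let $\hat v$ be constant on each component of $G(V)$, equal to the value of $u_{n'}$ at one of its vertices.

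A plug together with the components attached to it is connected and lies in one of the boxes $\La_{n'}(z)$. Hence $|\Delta\hat v|^2\le t^\eta R(n')\cE(u;\La_{20n'}(z))$. Each such box meets at most $C\log^4t$ plugs, and $R(n')\le CR(n)\log^4t$. Therefore
\[
\sum_{\rm plugs}\mathfrak c^{\rm target}|\Delta\hat v|^2\le t^{2\eta}E .
\]

Put $\tau=t^{-3\eta}$ and $v=(1-\tau)v_0+\tau\hat v$ on $V$. Extend $v$ to each plug by an almost optimal state with values between the two terminal values. Since $\lambda_0<\lambda$, we have $\lambda_0(x+y)^2\le\lambda x^2+Cy^2$. Thus
\[
\cE(v)\le(1-\tau)^2(\lambda_1E_V+\lambda E_\Pi)+C\tau^2t^{2\eta}E+o(E)\le\lambda(1-\tau)E,
\]
if we take $t$ large, then $\lambda_1$ close to $\lambda$, and then $n$ large.

By Lemma \ref{trace}, the traces $u_r$, $u_{n'}$ and $u_N$ differ by $o(1)$. So at every $N$-large vertex,
\[
|v-u_N(x)|_x^2\le t^{2\eta}\le\vartheta^6R(N)E,
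\]
because $R(N)E\ge ct^\alpha$. This proves $\mathsf H(N,t,\lambda(1-\tau))$.

\medskip\noindent\textbf{Step 4.} By \eqref{prop} and the definition of $\lambda$, we get $1+\lambda\le(1+\lambda-\lambda t^{-3\eta})(1+Ct^{-\alpha/100})$. This is false for large $t$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm2}}

Fix $\lambda>\lambda^\pm$ in one of the two directions. Apply Lemma \ref{step} at $\zeta_c$, at one large scale, with a constant slightly smaller than $\lambda$. Its conclusion concerns a bounded region and has room to spare, and $R_\zeta(r)$ is continuous in $\zeta$. So the corresponding statement $\mathsf H$ persists for $\zeta$ near $\zeta_c$. By \eqref{prop}, for $\zeta>\zeta_c$ close enough to $\zeta_c$,
\[
\mathsf H(r,K,\lambda)\text{ holds with }K=r^{\kappa_1}\text{ and }Kr=L_\zeta .
\]
Write $L=L_\zeta$ and $R=R(L)$. Call $y\in L\Z^2$ a \emph{defect} if some point of $\theta r\Z^2\cap\La_L(y)$ is not good or not regular. This event is determined by $\La_{2L}(y)$ and has probability at most $\varrho_0:=K^{-6}$, which tends to $0$ as $\zeta\downarrow\zeta_c$. Let $Z_0$ be the union of the boxes $\La_{2L}(y)$ over the defects. It remains to show that $Z_0$ is negligible. We need this only for graph states.

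\begin{lemma}\label{sparse}
With probability tending to $1$ as $n\to\infty$, the following operations can be performed in $\La_{2n}$.
\begin{enumerate}
\item[(a)] Every graph state defined outside $Z_0$ can be modified into a state defined at all vertices.
\item[(b)] Every graph state can be modified so that it is constant on each of the boxes forming $Z_0$.
\end{enumerate}
Each new value is a convex combination of old values within distance $O(n^{1/2})$. The new energy in a box is at most $1+C/\log(1/\varrho_0)$ times the old energy in its $O(n^{1/2})$-neighbourhood. The constants implicit in $O(\cdot)$ may depend on $\zeta$.
\end{lemma}
\begin{proof}
\emph{Good annuli.} For $\rho\ge L$, let $\mathcal A(y,\rho)$ be the event that $\cR(y,\rho)\ge cR$ and that, for every graph state $g$, some circuit of $G$ in $\La_{6\rho}(y)$ surrounds $\La_{3\rho}(y)$ and satisfies
\[
(\operatorname{osc}g)^2\le CR\,\cE(g;\La_{7\rho}(y)\setminus\La_{2\rho}(y)).
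\]
This event has probability at least $1-Ce^{-c\rho/L}$. The first condition is Theorem \ref{thm1}(ii).

For the second, let $L'$ be a large multiple of $L$. Call $z\in L'\Z^2$ open if $D(z,3L')\le CR$ and all the $2L'\times L'$ and $L'\times2L'$ rectangles in $\La_{2L'}(z)$ with corners in $L'\Z^2$ are crossed lengthwise. By (K3) and Theorem \ref{thm1}(i), open sites dominate a highly supercritical Bernoulli field. With the stated probability, the annulus therefore contains $c\rho/L'$ disjoint circuits of open sites, each of which carries a circuit of $G$. The oscillations of $g$ on these circuits have sum at most
\[
\sum_z\bigl(CR\,\cE(g;\La_{6L'}(z))\bigr)^{1/2}\le C(\rho/L')(R\,\cE)^{1/2},
\]
where $\cE$ is the energy in the annulus. So one of the circuits is suitable. The same argument with left--right crossings shows that $\sigma(\zeta)>0$.

\emph{Filling one island.} Suppose that $\mathcal A(y,\rho)$ holds for $j$ consecutive dyadic values of $\rho$, and that $g$ is defined on the annuli $\La_{7\rho}(y)\setminus\La_{\rho/2}(y)$, with total energy $E$ there. Choose $\rho$ such that this annulus has energy $E'\le CE/j$, and let $\gamma$ be the corresponding circuit. Let $J$ be the smallest interval containing the values of $g$ within graph distance $2$ of $\gamma$. Then $|J|^2\le CRE'$.

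Let $\psi$ be the equilibrium potential for $\cR(y,\rho)$, equal to $1$ on $\La_\rho(y)$, and fix $t\in J$. On the vertices enclosed by $\gamma$, replace $g$ by $\psi t+(1-\psi)\,\mathrm{pr}_Jg$, where $\mathrm{pr}_J$ is the projection onto $J$. An edge leaving this set meets $\gamma$, so its endpoints are within graph distance $2$ of $\gamma$ and keep their values. Edges on which $\psi$ vanishes gain no energy, and the others have total energy at most $2E'+2|J|^2/\cR(y,\rho)\le CE/j$. The new state is defined and constant on $\La_\rho(y)$.

\emph{Islands on all scales.} Put $L_0=L$, $\varrho_{i+1}=\varrho_i^{3/2}$ and $L_{i+1}=L_i\varrho_i^{-1/20}$. Let $Y_0$ be the set of defects. A point $y\in Y_i$ is \emph{isolated} if no point of $Y_i$ is at a distance in $(100L_i,10L_{i+1}]$ from it, and $\mathcal A(y,\rho)$ holds for all dyadic $\rho\in[\sqrt{L_iL_{i+1}},L_{i+1}/10]$. Let $Y_{i+1}$ consist of the points of $L_{i+1}\Z^2$ within distance $L_{i+1}$ of a non-isolated point of $Y_i$. Let $Z_i$ be the union of the boxes $\La_{2L_i}(y)$, $y\in Y_i$.

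By induction, $\{y\in Y_i\}$ is determined by $\La_{20L_i}(y)$ and has probability at most $\varrho_i$, because
\[
C\varrho_i^{2-1/5}+C\varrho_i^{-1/10}\exp(-c\varrho_i^{-1/40})\le\varrho_{i+1}.
\]
For the first $i$ with $\varrho_i\le n^{-3}$, we have $L_i\le L\varrho_i^{-1/10}\le Ln^{1/2}$, and $Z_i\cap\La_{3n}=\emptyset$ with probability tending to $1$.

At level $i$, choose a maximal set of isolated points at mutual distances larger than $100L_i$. The boxes of radius $L_{i+1}$ about them are disjoint, and they meet $Z_i$ only within distance $102L_i$ of their centres. Fill all these islands. This multiplies the energy by at most $1+C/\log(1/\varrho_i)$. It turns a state defined outside $Z_i$ into one defined outside $Z_{i+1}$. It also turns a state that is constant on the boxes of $Z_{i+1}$ into one that is constant on the boxes of $Z_i$. For (a) proceed upwards in $i$, and for (b) downwards. The product of the factors is at most $1+C/\log(1/\varrho_0)$.
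\end{proof}

Fix $p\in\R^2$ and a small $\eta>0$. Let $u$ be an almost optimal source state for \eqref{eff} in $\La_n$, extended by $\langle p,x\rangle$. We work in $\La_{(1+3\eta)n}$ and use the partition of unity from the proof of Lemma \ref{glue}. On each cluster of diameter less than $2r$, we take the target state equal to $\langle p,x_0\rangle$ for one of its vertices $x_0$.

In direction $+$, first apply Lemma \ref{sparse}(b). If a tile is not good or not regular, the state is now constant on a neighbourhood of size $L/2$ of that tile. There we take $v_z$ to be this constant and $\psi_z$ to be any Lipschitz cut-off. By \eqref{good}, the states of the neighbouring tiles equal the same constant, so this cut-off contributes no error. The computation in Lemma \ref{glue} then applies to all tiles.

In direction $-$, all the tiles needed to cover the complement of $Z_0$ are good and regular. The same computation gives a graph state outside $Z_0$, and we then apply Lemma \ref{sparse}(a).

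In both cases we obtain a target state $v$ with
\[
\cE(v;\La_{(1+2\eta)n})\le(\lambda+\epsilon_\zeta)\,\cE(u;\La_{(1+3\eta)n}),
\]
where $\epsilon_\zeta\to0$ as $\zeta\downarrow\zeta_c$. On the layer $\La_{(1+2\eta)n}\setminus\La_{(1+\eta)n}$ we have $v=\langle p,x\rangle+o(n)$ uniformly, by Lemma \ref{sparse} and the second bound in \eqref{good}. Interpolating linearly to $\langle p,x\rangle$ across this layer increases the square root of the energy by at most $C\sqrt\eta\,n+o(n)$, and produces a competitor in \eqref{eff}. Let $n\to\infty$ and then $\eta\to0$. Since $\lambda>\lambda^\pm$ was arbitrary, as $\zeta\downarrow\zeta_c$ we have
\[
\bar a(\zeta)\le(\lambda^++o(1))\,\sigma(\zeta)I,\qquad\sigma(\zeta)I\le(\lambda^-+o(1))\,\bar a(\zeta).
\]
Since $\sigma(\zeta)>0$, these inequalities force $\lambda^+\lambda^-\ge1$. By Proposition \ref{recip}, $\lambda^+\lambda^-=1$. The theorem follows with $c_a=\lambda^+$.\qed

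\end{document}
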